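# ALTERNATING DIRECTION METHOD WITH GAUSSIAN BACK SUBSTITUTION FOR TAME CONVEX PROGRAMS WITHOUT LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the alternating direction method with Gaussian back substitution (ADM-G) for $m$-block separable convex programs, with coefficient matrices of full column rank and a constant correction step in $(0,1)$. Its convergence theorem requires a saddle point of the Lagrange function. We remove this requirement for data definable in an o-minimal structure, such as semialgebraic data. If the optimal value is finite and there is no duality gap, the objective values at the predictors converge to it and the constraint violation is $o(k^{-1/2})$. If the solution set is nonempty and bounded, the distance of the primal iterates to it tends to zero, with no constraint qualification. For every semialgebraic problem without a saddle point, we find the exact order of the optimality residual and show that the iterates, divided by a rational power of $k$, converge to a nonzero limit. Examples show that the resulting objective rate is attained and that convergence to the solution set cannot be strengthened to convergence to a point.

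**Key words.** alternating direction method, Gaussian back substitution, constraint qualification, o-minimal structure, last iterate

**AMS subject classifications.** 90C25, 65K05, 47H09, 03C64

## 1. Introduction

The alternating direction method of multipliers (ADM) is a standard tool for the case $m=2$ of the problem

$$
\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\quad x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}. \tag{1.1}
$$

Here $\theta_i:\Re^{n_i}\to(-\infty,+\infty]$ is closed, proper and convex, $\mathcal X_i$ is a closed convex set meeting $\operatorname{dom}\theta_i$, and $b\in\Re^l$. Throughout, $m\ge2$ and each $A_i\in\Re^{l\times n_i}$ has full column rank.

For $m\ge3$ the direct extension of ADM may diverge [6]. He, Tao and Yuan [10] obtained a convergent method, ADM-G, by following each sweep with a Gaussian back substitution. Their main result [10, Theorem 4.7] is convergence to a saddle point of the Lagrange function. Complexity estimates and local linear convergence were added in [11].

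This theory needs a saddle point to exist. In [10] existence is inferred from the solvability of (1.1), but that inference requires a constraint qualification. For example, minimize the first coordinate of $x_1\in\Re^2$ subject to $x_1=x_2$, with $x_1$ in the unit disc and $x_2$ on the line $\Re\times\{1\}$. The solution is unique and has no Lagrange multiplier. The same difficulty arises in conic programs without a strictly feasible point.

Much less is known in this situation. The closest work is that of Ryu, Liu and Yin [16] on Douglas–Rachford splitting and two-block ADM. Under strong duality, they identify the optimal value as the lower limit of the objective values and as the limit of their running averages. This does not give convergence of the values themselves. Bauschke and Moursi [2] treat inconsistent problems, assuming that a shifted optimality system is solvable. The rates of Borwein, Li and Tam [3] and of Liu and Lourenço [12] cover semialgebraic and definable averaged maps, but require a fixed point. Without a fixed point, Pazy's theorem [13] describes only linear growth of the iterates. Convergence of their directions was conjectured for finite dimensions in [1] and disproved for general nonexpansive maps by Ryu [15].

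In this paper we analyze the unmodified ADM-G, with any penalty $\beta>0$ and any constant step $\alpha\in(0,1)$, without assuming a saddle point. We assume instead that the data are *definable*, or tame (section 2). This covers linear, second-order cone and semidefinite constraints, the usual norms, logistic and entropy terms, and all three applications in [10]. The results are as follows.

1. If the optimal value is finite and there is no duality gap, the objective values at the predictors converge to it, and the constraint violation is $o(k^{-1/2})$. Neither the primal nor the dual optimum has to be attained (Theorem 4.9).
2. If the solution set is nonempty and bounded, the primal iterates approach it. In particular, they converge whenever the solution is unique (Theorem 4.9).
3. Every semialgebraic problem without a saddle point has a rational exponent $q\ge0$ for which the optimality residual is exactly of order $k^{-q/(q+1)}$. The iterates divided by $k^{1/(q+1)}$ converge to a nonzero limit. Under the hypothesis of item 1, $q>1$ and the objective error is $O(k^{-(q-1)/(q+1)})$ (Theorem 4.11).

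The main tool is Theorem 4.8: along an orbit of a definable averaged map, bounded or not, the $k$th step is at most a constant times $1/k$ times one plus the largest norm reached so far. Our constants depend on the problem. Chen et al. [7] give lower bounds for two-block ADM when the problem may vary with the number of iterations.

Section 2 introduces the optimality measures and recalls definability. Section 3 states the method, and section 4 contains the convergence analysis. Section 5 gives examples that delimit the results, and section 6 concludes.

## 2. Optimality measures and definable data

Write $x=(x_1,\dots,x_m)$, $w=(x,\lambda)$ and $A=(A_1,\dots,A_m)$. Let $\theta(x)=\sum_i\theta_i(x_i)$ if $x_i\in\mathcal X_i$ for all $i$, and $\theta(x)=+\infty$ otherwise. The Lagrange function and the dual function are

$$
L(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle,\qquad D(\lambda)=\inf_xL(x,\lambda).
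$$

Let $\theta^*$ and $\mathcal X^*$ be the optimal value and the solution set of (1.1). We say that (1.1) has *zero gap* if $\theta^*$ is finite and equals $\sup D$. This holds whenever $\mathcal X^*$ is nonempty and bounded [14, Theorem 30.4].

The optimality residual is

$$
\operatorname{Res}(w)=\operatorname{dist}\big(A^T\lambda,\partial\theta(x)\big)+\|Ax-b\|.
$$

It is lower semicontinuous and vanishes exactly at the saddle points of $L$. We also use

$$
\Xi(k)=\inf\Big\{\theta(x)-D(\lambda)+\frac{1+\|w\|^2}{k}\ \Big|\ w=(x,\lambda),\ Ax=b\Big\}. \tag{2.1}
$$

By weak duality, $\Xi(k)\ge1/k$. If (1.1) has zero gap, then $\Xi(k)$ is finite and tends to zero.

An *o-minimal structure* is a family of subsets of the spaces $\Re^n$ with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its members in $\Re$ are finite unions of points and intervals. Its members, and the maps whose graphs belong to it, are called *definable*. The semialgebraic sets form one such structure, and a larger one contains the exponential function. We call (1.1) definable, or semialgebraic, if the epigraph of $\theta$ is.

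We need four standard facts [8, 9].

* **(D1)** Sets and maps described by first-order formulas in definable objects are definable.
* **(D2)** A definable family of nonempty sets has a definable selection.
* **(D3)** Let $f(p,s)$ be a definable real function of a parameter $p$ and of $s>0$. There is an integer $P$, independent of $p$, such that deleting at most $P$ points leaves intervals on each of which $f(p,\cdot)$ is continuous and monotone.
* **(D4)** A positive semialgebraic function of $R$ is asymptotic, as $R\to\infty$, to $cR^e$ for some $c>0$ and rational $e$.

## 3. ADM with Gaussian back substitution

Let $v=(x_2,\dots,x_m,\lambda)$, and let $d$ be its dimension. Define

$$
M=\begin{pmatrix}
\beta A_2^TA_2&&&\\
\vdots&\ddots&&\\
\beta A_m^TA_2&\cdots&\beta A_m^TA_m&\\
0&\cdots&0&\beta^{-1}I
\end{pmatrix},
$$

and let $H$ be the block diagonal part of $M$. Then $M$ is nonsingular and $H$ is positive definite.

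**Algorithm** (ADM-G [10]). Fix $\beta>0$, $\alpha\in(0,1)$ and any $w^0$.

*Step 1 (prediction).* For $i=1,\dots,m$ compute

$$
\tilde x_i^k=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)+\frac\beta2\Big\|\sum_{j<i}A_j\tilde x_j^k+A_ix_i+\sum_{j>i}A_jx_j^k-b-\frac{\lambda^k}\beta\Big\|^2\Big\},
$$

and set $\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k-b)$.

*Step 2 (correction).* Set $x_1^{k+1}=\tilde x_1^k$ and solve

$$
H^{-1}M^T(v^{k+1}-v^k)=\alpha(\tilde v^k-v^k).
$$

*Remark 1.* The subproblems are strongly convex, so the method is well defined even if (1.1) is infeasible. The corrected point need not lie in $\operatorname{dom}\theta$, so we evaluate the objective at the predictor $\tilde x^k$.

*Remark 2.* For an arbitrary input $v$, let $\tilde w$ be its predictor and put

$$
e=v-\tilde v=(e_2,\dots,e_m,e_\lambda),\qquad z=H^{-1/2}M^Tv,\qquad F(z)=\alpha H^{1/2}e.
$$

Then ADM-G reads

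$$
z^{k+1}=T(z^k),\qquad T=I-F. \tag{3.1}
$$

By (D1), $F$ is definable, or semialgebraic, whenever (1.1) is.

## 4. Convergence of ADM-G without a saddle point

Without a saddle point there is no set toward which the iterates contract. Our proof has four phases, one per subsection.

1. Relate $F$ to the optimality measures and bound the growth of $z^k$.
2. Show that a definable $F$ cannot sustain slow rotations for long.
3. Deduce a bound on $F(z^k)$ in terms of the growth of $z^k$.
4. Prove convergence and determine the rates.

The letters $C,c$ denote positive constants that may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for all large $k$.

### 4.1. Properties of one iteration

The first lemma rests on the computation in [10, section 4.1]. As in [16], the comparison point need not be optimal.

**Lemma 4.1.** *Put $\phi(z,z')=\langle F(z)-F(z'),z-z'\rangle$. For all $z,z'$,*

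$$
\|F(z)-F(z')\|^2\le2\alpha\,\phi(z,z'). \tag{4.1}
$$

*If $w'=(x',\lambda')$ satisfies $Ax'=b$ and $z'=H^{-1/2}M^Tv'$, then for all $z$,*

$$
\|T(z)-z'\|^2\le\|z-z'\|^2+2\alpha\big(\theta(x')-D(\lambda')\big). \tag{4.2}
$$

*Proof.* The optimality conditions of Step 1 are

$$
g+A^T\tilde\lambda\in\partial\theta(\tilde x),\qquad g_i=-\beta A_i^T\sum_{j>i}A_je_j,\qquad A\tilde x-b=e_\lambda/\beta. \tag{4.3}
$$

Set $\bar\lambda=\tilde\lambda-\beta\sum_{j\ge2}A_je_j$ and $Ne=(e_2,\dots,e_m,e_\lambda+\beta\sum_{j\ge2}A_je_j)$. Then $v-Ne=(\tilde x_2,\dots,\tilde x_m,\bar\lambda)$. For any $w'$, (4.3) gives

$$
L(x',\bar\lambda)-L(\tilde x,\bar\lambda)\ge\beta\sum_{2\le j\le i\le m}\langle A_i(x_i'-\tilde x_i),A_je_j\rangle
$$

and $L(\tilde x,\bar\lambda)-L(\tilde x,\lambda')=\langle\lambda'-\bar\lambda,e_\lambda\rangle/\beta$. Adding these,

$$
L(x',\bar\lambda)-L(\tilde x,\lambda')\ge(v'-v+Ne)^TMe. \tag{4.4}
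$$

For every vector $e$, expansion shows that

$$
(Ne)^TMe=\tfrac12\|e\|_H^2+\tfrac\beta2\Big\|\sum_{j\ge2}A_je_j+e_\lambda/\beta\Big\|^2\ge\tfrac12\|e\|_H^2. \tag{4.5}
$$

Take two inputs $v,v^\circ$. Write (4.4) for each, with the pair $(\tilde x,\bar\lambda)$ of the other as $w'$, and add. The left sides cancel, so (4.5) yields

$$
(v-v^\circ)^TM(e-e^\circ)\ge\tfrac12\|e-e^\circ\|_H^2.
$$

This is (4.1). Next, by (4.4), (4.5) and $\alpha<1$,

$$
\|T(z)-z'\|^2-\|z-z'\|^2=2\alpha(v'-v)^TMe+\alpha^2\|e\|_H^2\le2\alpha\big(L(x',\bar\lambda)-L(\tilde x,\lambda')\big).
$$

If $Ax'=b$, then $L(x',\bar\lambda)=\theta(x')$. Since $L(\tilde x,\lambda')\ge D(\lambda')$, (4.2) follows. ∎

**Lemma 4.2.** *There is $C$ such that, for every $w=(x_1,v)$ and with $g$ as in (4.3),*

$$
\operatorname{Res}(\tilde w)\le\|g\|+\|A\tilde x-b\|\le C\|F(z)\|,\qquad\|\tilde w\|\le C(1+\|z\|), \tag{4.6}
$$

$$
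\|F(z)\|\le C\operatorname{Res}(w). \tag{4.7}
$$

*Proof.* The first part of (4.6) follows from (4.3). For the second, $F$ is Lipschitz by (4.1), $\tilde v=v-e$, and $A_1\tilde x_1=b+e_\lambda/\beta-\sum_{j\ge2}A_j\tilde x_j$.

For (4.7), assume $\operatorname{Res}(w)<\infty$. Take $w'=w$ in (4.4), and use (4.5) and the subgradient inequality at $x$:

$$
\tfrac12\|e\|_H^2\le L(x,\bar\lambda)-L(\tilde x,\lambda)\le\operatorname{Res}(w)\big(\|\lambda-\bar\lambda\|+\|x-\tilde x\|\big).
$$

Since $A_1(x_1-\tilde x_1)=Ax-b-e_\lambda/\beta-\sum_{j\ge2}A_je_j$, the last factor is at most $C(\|e\|+\operatorname{Res}(w))$. Hence $\|e\|\le C\operatorname{Res}(w)$. ∎

### 4.2. Triangles with small dissipation

In sections 4.2 and 4.3, $F:\Re^d\to\Re^d$ is any definable map satisfying (4.1) with $\alpha\in(0,1)$, and $T=I-F$. Then $\phi\ge0$ and

$$
\|T(z)-T(z')\|^2\le\|z-z'\|^2-2(1-\alpha)\phi(z,z'). \tag{4.8}
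$$

Thus $\phi$ measures dissipation. An orbit that keeps its speed for a long time inside a ball must turn while dissipating little. We record such turns by triangles.

Fix the constants

$$
\zeta=\frac1{100(d+1)^2},\qquad\kappa=\frac\zeta{16},\qquad\delta=\frac{\zeta^2}8 .
$$

For a triple $\Delta=(z_0,z_1,z_2)$ write $u_i=F(z_i)$, $y_i=z_i-z_0$, $f_i=u_i-u_0$ and

$$
\eta(\Delta)=\phi(z_0,z_1)+\phi(z_0,z_2)+\phi(z_1,z_2).
$$

For $R\ge1$, $0<\varepsilon\le1$ and $s>0$, let $\mathcal T(R,\varepsilon,s)$ be the compact set of triples with

$$
\|z_i\|\le R,\quad\|u_i\|\le\varepsilon,\quad\|y_i\|\le s\varepsilon\quad(i=0,1,2),\qquad|\langle f_1,y_2\rangle|\ge\kappa s\varepsilon^2. \tag{4.9}
$$

For such a triple $\|f_1\|\ge\kappa\varepsilon$, so $\eta(\Delta)\ge\kappa^2\varepsilon^2/2$ by (4.1). Its *shape* is the bounded vector $S=(S_1,S_2)=(y_2/(s\varepsilon),f_2/\varepsilon)$. Define

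$$
\tau(R,\varepsilon,s)=\max_{\Delta\in\mathcal T(R,\varepsilon,s)}\frac{s^2\varepsilon^2}{\eta(\Delta)},
$$

with $\tau=0$ if the set is empty. This function is definable. The lower bound on $\eta$ and the inequality $|\langle f_1,y_2\rangle|\le4\varepsilon R$ give

$$
\tau\le\frac{2s^2}{\kappa^2},\qquad\text{and}\qquad s\le\frac{4R}{\kappa\varepsilon}\quad\text{if }\tau>0. \tag{4.10}
$$

**Lemma 4.3.** *If two triples satisfy $\|z_i-z_i'\|\le d_z$ and $\|u_i-u_i'\|\le d_u$ for $i=0,1,2$, then*

$$
|\langle f_1,y_2'\rangle+\langle y_1,f_2'\rangle|\le2\eta(\Delta)+2\eta(\Delta')+4d_zd_u .
$$

*Proof.* Put $a_{ij}=\phi(z_i,z_j')\ge0$. Expansion gives

$$
a_{ij}+a_{ji}=\phi(z_i,z_j)+\phi(z_i',z_j')+\langle z_i-z_i',u_j-u_j'\rangle+\langle u_i-u_i',z_j-z_j'\rangle .
$$

Hence $0\le a_{ij}\le\eta(\Delta)+\eta(\Delta')+2d_zd_u$. The expression to be bounded equals $a_{10}+a_{02}-a_{12}-a_{00}$. ∎

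The next lemma says that a triangle cannot double its time scale $s$ at a nearly fixed shape unless it dissipates or moves.

**Lemma 4.4.** *Let $K\ge1$ and $\ell>0$. For $s\in[s_0,2s_0]$, let $\Delta(s)\in\mathcal T(R(s),\varepsilon(s),s)$ satisfy*

$$
\bar\varepsilon/K\le\varepsilon(s)\le\bar\varepsilon,\qquad\eta(\Delta(s))\le s^2\varepsilon(s)^2/\ell .
$$

*Suppose that $(z_0,z_1,z_2)$, $(u_0,u_1,u_2)$ and $S$ have finite total variations $V_z,V_u,V_S$ on this interval, with $V_S\le\kappa/36$. Then*

$$
\ell\le C_K\big(s_0+V_zV_u/\bar\varepsilon^2\big),
$$

*where $C_K$ depends only on $K$ and $d$.*

*Proof.* Divide the interval into $n\ge1$ equal parts. For each of the three maps, fewer than $n/3$ of the increments exceed $3/n$ times its variation. Hence on some part $[s,s']$ the increments are at most $3V_z/n$, $3V_u/n$ and $3V_S/n$.

Use primes for quantities at $s'$, and put

$$
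B=\langle f_1,y_2\rangle+\langle y_1,f_2\rangle,\qquad B'=\langle f_1,y_2'\rangle+\langle y_1,f_2'\rangle .
$$

By the definition of the shape,

$$
\frac\varepsilon{\varepsilon'}B'-B=\frac{s'-s}s\langle f_1,y_2\rangle+\varepsilon s'\langle f_1,S_1'-S_1\rangle+\varepsilon\langle y_1,S_2'-S_2\rangle .
$$

The first term on the right has modulus at least $\kappa s_0\varepsilon^2/n$. The other two together have modulus at most $18s_0\varepsilon^2V_S/n\le\kappa s_0\varepsilon^2/(2n)$. Applying Lemma 4.3 to $(\Delta,\Delta)$ and to $(\Delta,\Delta')$ therefore gives

$$
\frac{\kappa s_0\bar\varepsilon^2}{2K^2n}\le|B|+K|B'|\le\frac{32Ks_0^2\bar\varepsilon^2}\ell+\frac{36KV_zV_u}{n^2}.
$$

With $c_0=72K^3/\kappa$, we obtain

$$
1\le c_0\Big(\frac{ns_0}\ell+\frac{V_zV_u}{ns_0\bar\varepsilon^2}\Big).
$$

Choose the least $n\ge1$ with $ns_0\ge2c_0V_zV_u/\bar\varepsilon^2$. Then $\ell\le2c_0ns_0\le2c_0(s_0+2c_0V_zV_u/\bar\varepsilon^2)$. ∎

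Definability enters in the following lemma. Its uniformity in $R$ is what allows us to treat unbounded orbits.

**Lemma 4.5.** *There is $C$ such that, for all $R\ge1$ and $0<\varepsilon\le1$,*

$$
\sum_{j\ge0}\tau(R,\varepsilon,2^j)\le CR/\varepsilon .
$$

*Proof.* By (D2), choose a maximizing triple definably in $(R,\varepsilon,s)$. Where $\mathcal T$ is empty, assign the value zero to the functions $z_i$, $u_i$ and $S$.

*Step 1: a single term.* We show that

$$
\Lambda(s)=\sup\{\varepsilon\,\tau(R,\varepsilon,s)/R\mid R\ge1,\ 0<\varepsilon\le1\}
$$

is bounded. By (4.10), $\Lambda(s)\le2s^2/\kappa^2$. If $\Lambda$ is unbounded, (D3) thus gives $\Lambda(s)\to\infty$ as $s\to\infty$.

For large $s$, choose $R(s)$ and $\varepsilon(s)$ definably so that $\varepsilon\tau/R\ge\Lambda(s)/2\ge1$. Let $\Delta(s)$ be the corresponding maximizer. Then $R(s)/\varepsilon(s)\le2s^2/\kappa^2$. Consequently there are arbitrarily large $s_0$ with

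$$
\frac{R(2s_0)}{R(s_0)}\cdot\frac{\varepsilon(s_0)}{\varepsilon(2s_0)}\le5 .
$$

The functions $R$ and $1/\varepsilon$ are at least $1$ and eventually monotone. Each of the two ratios is therefore at least $1/2$ for large $s_0$, and so each is at most $10$. Thus $R$ and $\varepsilon$ vary by a factor of at most $10$ on $I=[s_0,2s_0]$. Let $\bar R,\bar\varepsilon$ be their maxima there.

All coordinates of $z_i$, $u_i$ and $S$ are eventually monotone in $s$. For large $s_0$ this gives $V_z\le C\bar R$ and $V_u\le C\bar\varepsilon$ on $I$. It also gives $V_S\le\kappa/36$, because $S$ is bounded and hence converges. By (4.10), $s_0\le C\bar R/\bar\varepsilon$. Apply Lemma 4.4 with $K=10$ and

$$
\ell=\frac{\bar R}{20\bar\varepsilon}\inf_I\Lambda .
$$

It yields $\inf_I\Lambda\le C$ with $C$ independent of $s_0$, a contradiction.

*Step 2: the sum.* Fix $R,\varepsilon$, and write $\tau_j=\tau(R,\varepsilon,2^j)$ and $I_j=[2^{j-1},2^{j+1}]$. By (D3), after deleting at most $P$ values of $s$, the function $\tau$ and all coordinates of $z_i,u_i,S$ are monotone on each remaining interval. Here $P$ is independent of $R$ and $\varepsilon$.

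At most $3P$ of the intervals $I_j$ contain a deleted point. Over the other intervals, the variations satisfy

$$
\sum_jV_z(I_j)\le CR,\qquad\sum_jV_u(I_j)\le C\varepsilon,\qquad\sum_jV_S(I_j)\le C .
$$

Hence, apart from a uniformly bounded number of exceptional indices, $I_j$ contains no deleted point and $V_S(I_j)\le\kappa/36$. By Step 1, the exceptional indices contribute at most $CR/\varepsilon$.

Let $j$ be nonexceptional with $\tau_j>0$. By monotonicity, $\tau\ge\tau_j$ on $[2^{j-1},2^j]$ or on $[2^j,2^{j+1}]$. Lemma 4.4 with $K=1$ gives $\tau_j\le C(2^j+V_z(I_j)/\varepsilon)$. Since $2^j\le4R/(\kappa\varepsilon)$ by (4.10), these terms also sum to at most $CR/\varepsilon$. ∎

### 4.3. The residual estimate

We first record an elementary consequence of finite dimension.

**Lemma 4.6.** *Put $h=1/(4(d+1))$. Let $\xi_1,\dots,\xi_{n_*}$ lie in the unit ball of $\Re^d$, with $\|\xi_{n_*}\|^2\le h$. Suppose that*

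$$
\|\xi_{n+1}-\xi_n\|\le\zeta\quad(n<n_*),\qquad|\langle\xi_p-\xi_1,\xi_n\rangle|\le\zeta\quad(p\le n\le n_*).
$$

*Then $\|\xi_1\|\le1/2$.*

*Proof.* Suppose that $\|\xi_1\|^2>1/4=(d+1)h$. For $i=1,\dots,d+1$, let $n(i)$ be the first index $n$ with $\|\xi_n\|^2\le ih$. Consecutive squared norms differ by at most $2\zeta$, so $\|\xi_{n(i)}\|^2$ is within $2\zeta$ of $ih$. Also, $n(i)$ is nonincreasing in $i$, and

$$
\big|\langle\xi_p,\xi_n\rangle-\|\xi_n\|^2\big|\le2\zeta\qquad(p\le n).
$$

The Gram matrix of the vectors $\xi_{n(i)}$ is therefore entrywise within $4\zeta$ of $h(\min\{i,j\})_{i,j}$. The latter matrix equals $hUU^T$, where $U$ is the lower triangular matrix of ones. Since $\|U^{-1}\|\le2$, its least eigenvalue is at least $h/4>4\zeta(d+1)$. The Gram matrix of $d+1$ vectors in $\Re^d$ would thus be nonsingular, which is impossible. ∎

For an orbit $z^{k+1}=T(z^k)$ put $u^k=F(z^k)=z^k-z^{k+1}$. By (4.8), $\|u^k\|$ is nonincreasing.

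**Lemma 4.7.** *There is $C_1$, depending only on $F$ and $\alpha$, with the following property. Let $R\ge1$ and $0<\varepsilon\le1$, and let $\bar k\ge C_1R/\varepsilon$ be an integer. If an orbit satisfies $\|u^0\|\le\varepsilon$ and $\|z^k\|\le R$ for $0\le k\le\bar k$, then $\|u^{\bar k}\|\le\varepsilon/2$.*

*Proof.* *Step 1: choosing a time with little dissipation.* Write $\phi_{k,k'}=\phi(z^k,z^{k'})$ and $\tau_j=\tau(R,\varepsilon,2^j)$. We have $\|z^{k+t}-z^k\|\le t\varepsilon$, so telescoping (4.8) gives

$$
\sum_{k\ge0}\phi_{k,k+t}\le\frac{t^2\varepsilon^2}{2(1-\alpha)}\qquad(t\ge1).
$$

Define

$$
\Phi_j(k)=\sum_{t=1}^{2^j}\frac{\phi_{k,k+t}}t,\qquad
\Psi(k)=\frac1{\varepsilon^2}\Big(\phi_{k,k+1}+\sum_{j\ge0}4^{-j}\tau_j\Phi_j(k)\Big).
$$

By Lemma 4.5,

$$
\sum_{k\ge0}\Psi(k)\le\frac{1+\sum_j\tau_j}{2(1-\alpha)}\le CR/\varepsilon .
$$

As in F. Riesz's rising sun lemma, fix an integer $k\ge0$ minimizing $\delta k-\sum_{i<k}\Psi(i)$. Comparison with $0$ and with $k+p$ shows that $k\le CR/\varepsilon$ and

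$$
\frac1p\sum_{i=0}^{p-1}\Psi(k+i)\le\delta\qquad\text{for all }p\ge1. \tag{4.11}
$$

Put $n_*=\lceil8\sqrt{d+1}\,R/\varepsilon\rceil$, and take $C_1$ large enough that $k+n_*\le\bar k$. For $1\le n\le n_*$ define

$$
\xi_n=\frac2{\varepsilon n(n+1)}\sum_{t=1}^n(z^k-z^{k+t})=\sum_{i=0}^{n-1}\frac{2(n-i)}{n(n+1)}\,\frac{u^{k+i}}\varepsilon . \tag{4.12}
$$

Then $\xi_1=u^k/\varepsilon$, $\|\xi_n\|\le1$, and $\|\xi_{n_*}\|\le4R/(\varepsilon n_*)\le\sqrt h$. We verify the other two hypotheses of Lemma 4.6.

*Step 2: small increments.* We have

$$
\xi_{n+1}-\xi_n=\frac2{n+2}\Big(\frac{z^k-z^{k+n+1}}{(n+1)\varepsilon}-\xi_n\Big).
$$

Both vectors in parentheses lie in the convex hull of $u^k/\varepsilon,\dots,u^{k+n}/\varepsilon$. By (4.1), (4.11) and the Cauchy–Schwarz inequality, this hull has diameter at most $\sum_{i<n}\sqrt{2\Psi(k+i)}\le n\sqrt{2\delta}$. Hence $\|\xi_{n+1}-\xi_n\|\le2\sqrt{2\delta}=\zeta$.

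*Step 3: near orthogonality.* Let $p\le n\le n_*$, and choose $s=2^j\in[n,2n)$. For $0\le i<p$ and $1\le t\le n$, put

$$
\Gamma_{it}=\langle u^{k+i}-u^k,z^{k+t}-z^k\rangle,\qquad\eta_{it}=\phi_{k,k+i}+\phi_{k,k+t}+\phi_{k+i,k+t}.
$$

Always $|\Gamma_{it}|\le2s\varepsilon^2$. If $|\Gamma_{it}|\ge\kappa s\varepsilon^2$, then $(z^k,z^{k+i},z^{k+t})\in\mathcal T(R,\varepsilon,s)$, and so $\tau_j\eta_{it}\ge s^2\varepsilon^2$. In either case,

$$
|\Gamma_{it}|\le s\varepsilon^2\Big(\kappa+\frac{2\tau_j\eta_{it}}{s^2\varepsilon^2}\Big). \tag{4.13}
$$

The average over $(i,t)$ of each of the first two terms of $\eta_{it}$ is at most $\Phi_j(k)$. In the third term, each unordered pair $\{i,t\}$ occurs at most twice, its smaller element is below $p$, and $|i-t|\le n$. Therefore

$$
\frac1{pn}\sum_{i,t}\eta_{it}\le2\Phi_j(k)+\frac2p\sum_{i<p}\Phi_j(k+i).
$$

After multiplication by $\tau_j/(s^2\varepsilon^2)$, the right side is at most $4\delta$ by (4.11). Use the second formula in (4.12) for $\xi_p$ and the first for $\xi_n$. Then (4.13) gives

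$$
|\langle\xi_p-\xi_1,\xi_n\rangle|\le\frac4{pn^2\varepsilon^2}\sum_{i,t}|\Gamma_{it}|\le8(\kappa+8\delta)\le\zeta .
$$

Lemma 4.6 now yields $\|u^{\bar k}\|\le\|u^k\|\le\varepsilon/2$. ∎

**Theorem 4.8.** *Let $F:\Re^d\to\Re^d$ be definable and satisfy (4.1) with $\alpha\in(0,1)$. It need not have a zero. For every orbit of $I-F$ there is $C$ such that*

$$
\|F(z^k)\|\le\frac Ck\Big(1+\max_{j\le k}\|z^j\|\Big)\qquad(k\ge1).
$$

*Proof.* Replacing $F$ by $F(E\,\cdot)/E$ and $z^k$ by $z^k/E$ for a large constant $E$, we may assume $\|u^0\|\le1$. Fix $k$ with $u^k\ne0$, put $R=1+\max_{j\le k}\|z^j\|$, and choose $J\ge0$ with $2^{-J-1}<\|u^k\|\le2^{-J}$.

Suppose that $\sum_{j=0}^J\lceil C_1R2^j\rceil\le k$. Applying Lemma 4.7 to successive pieces of the orbit, with $\varepsilon=1,\frac12,\dots,2^{-J}$, gives $\|u^k\|\le2^{-J-1}$. This is a contradiction. Hence

$$
k<(C_1+1)R\,2^{J+1}\le2(C_1+1)R/\|u^k\| .\qquad∎
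$$

### 4.4. Convergence

We return to ADM-G. Write $r^k=A\tilde x^k-b$, and let $g^k$ be the vector $g$ of (4.3) at iteration $k$. For every $x$,

$$
\theta(\tilde x^k)\le\theta(x)+\langle g^k,\tilde x^k-x\rangle+\langle\tilde\lambda^k,r^k-(Ax-b)\rangle . \tag{4.14}
$$

**Theorem 4.9.** *Let (1.1) be definable, and run ADM-G with any $\beta>0$, $\alpha\in(0,1)$ and $w^0$.*

*(a) If (1.1) has zero gap, there is $C$ such that, for all $k\ge1$,*

$$
|\theta(\tilde x^k)-\theta^*|\le C\,\Xi(k),\qquad\operatorname{Res}(\tilde w^k)+\|w^{k+1}-\tilde w^k\|\le C\sqrt{\Xi(k)/k}.
$$

*In particular, $\theta(\tilde x^k)\to\theta^*$ and $\|A\tilde x^k-b\|=o(k^{-1/2})$. Every cluster point of $\{x^k\}$ solves (1.1).*

*(b) If $\mathcal X^*$ is nonempty and bounded, the conclusions of (a) hold and $\operatorname{dist}(x^k,\mathcal X^*)\to0$. If the solution is unique, $x^k$ converges to it.*

*Proof.* (a) Fix $k$. By (2.1), there is $w'=(x',\lambda')$ with $Ax'=b$ and

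$$
\theta(x')-D(\lambda')\le2\Xi(k),\qquad1+\|w'\|^2\le2k\,\Xi(k).
$$

Summing (4.2) gives $\|z^j-z'\|^2\le\|z^0-z'\|^2+4k\,\Xi(k)$ for $j\le k$. Thus

$$
1+\max_{j\le k}\|z^j\|\le C\sqrt{k\,\Xi(k)}. \tag{4.15}
$$

Theorem 4.8 yields $\|F(z^k)\|\le C\sqrt{\Xi(k)/k}$. By (4.6) and Step 2 of the algorithm, a bound of the same form holds for $\|g^k\|+\|r^k\|$ and for $\|w^{k+1}-\tilde w^k\|$. Moreover, $\|\tilde w^k\|\le C\sqrt{k\,\Xi(k)}$.

By the definition of $D$ and by (4.14),

$$
D(\lambda')+\langle\lambda',r^k\rangle\le\theta(\tilde x^k)\le\theta(x')+\langle g^k,\tilde x^k-x'\rangle+\langle\tilde\lambda^k,r^k\rangle .
$$

Each inner product has modulus at most $C\,\Xi(k)$. Both $D(\lambda')$ and $\theta(x')$ are within $2\Xi(k)$ of $\theta^*$. This proves the estimates.

Finally, $\Xi(k)\to0$, so $x^{k+1}-\tilde x^k\to0$. The assertion on cluster points follows from the lower semicontinuity of $\theta$.

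(b) The problem has zero gap, as recalled in section 2. Suppose that $\operatorname{dist}(\tilde x^k,\mathcal X^*)\ge\rho>0$ along a subsequence. Fix $x^*\in\mathcal X^*$, and choose $\hat x^k$ on the segment $[x^*,\tilde x^k]$ at distance exactly $\rho$ from $\mathcal X^*$. These points are bounded. By (a) and convexity, $A\hat x^k\to b$ and $\limsup\theta(\hat x^k)\le\theta^*$. A cluster point is then a solution at distance $\rho$ from $\mathcal X^*$, which is absurd. ∎

**Corollary 4.10.** *Let (1.1) be definable and have a solution. Suppose that, for some $c_1>0$ and $\gamma\in(0,1)$,*

$$
\theta(x)\ge\theta^*-c_1\|Ax-b\|^\gamma\qquad\text{whenever }\|Ax-b\|\le1 .
$$

*Then $|\theta(\tilde x^k)-\theta^*|=O(k^{-\gamma/(2-\gamma)})$ and $\operatorname{Res}(\tilde w^k)=O(k^{-1/(2-\gamma)})$.*

*Proof.* By convexity along segments from a solution, $\theta(x)\ge\theta^*-c_1\|Ax-b\|$ when $\|Ax-b\|\ge1$. For $R\ge c_1$, Fenchel duality therefore gives

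$$
\max_{\|\lambda\|\le R}D(\lambda)=\inf_x\{\theta(x)+R\|Ax-b\|\}\ge\theta^*-CR^{-\gamma/(1-\gamma)}.
$$

Thus the gap is zero. Taking $R=k^{(1-\gamma)/(2-\gamma)}$ shows that $\Xi(k)=O(k^{-\gamma/(2-\gamma)})$. ∎

We now determine exact orders. Suppose that (1.1) is semialgebraic and has no saddle point. The function

$$
\varrho(R)=\min\{\operatorname{Res}(w)\mid\|w\|\le R\}
$$

is positive, nonincreasing, and finite for large $R$. By (D1) and (D4), $\varrho(R)\asymp R^{-q}$ for a rational $q\ge0$. We call $q$ the *exponent* of the problem. It does not depend on $\alpha$, $\beta$, $w^0$ or the order of the blocks.

We use two classical results.

* *Pazy's theorem* [13]. If $T$ is nonexpansive on $\Re^d$, then $-T^k(z)/k$ converges to the element of least norm in the closure of the range of $I-T$.
* *The nonlinear Chernoff formula* [5, Théorème 4.3]. Let $T_t$, $t>0$, be nonexpansive maps of $\Re^d$, and let $\mathcal B$ be maximal monotone. Suppose that $(I+ht(I-T_t))^{-1}\to(I+h\mathcal B)^{-1}$ pointwise as $t\to\infty$, for every $h>0$. Then $(T_k)^k(y)$ converges as $k\to\infty$ for every $y\in\overline{\operatorname{dom}\mathcal B}$.

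**Theorem 4.11.** *Let (1.1) be semialgebraic and have no saddle point. It may be infeasible or have a duality gap. Let $q$ be its exponent and put $\sigma=1/(q+1)$. For ADM-G with any $\beta>0$, $\alpha\in(0,1)$ and $w^0$, the following hold.*

*(a) $\operatorname{Res}(\tilde w^k)\asymp\|v^k-\tilde v^k\|\asymp k^{-q/(q+1)}$.*

*(b) The sequence $k^{-\sigma}w^k$ converges to a nonzero limit $(\hat x,\hat\lambda)$.*

*(c) If (1.1) has zero gap, then $q>1$ and $|\theta(\tilde x^k)-\theta^*|=O(k^{-(q-1)/(q+1)})$.*

*(d) If $\mathcal X^*$ is nonempty and bounded, then $\hat x=0$ and $\langle\hat\lambda,Ax-b\rangle\le0$ for all $x\in\operatorname{dom}\theta$, with strict inequality for some such $x$.*

*Proof.* (a) By (4.7), for every large $R$ there is $z_R$ with

$$
\|z_R\|\le CR,\qquad\|F(z_R)\|\le CR^{-q}. \tag{4.16}
$$

Since $T$ is nonexpansive, $\|z^j-z_R\|\le\|z^0-z_R\|+j\|F(z_R)\|$. With $R=k^\sigma$ this gives $\max_{j\le k}\|z^j\|\le Ck^\sigma$. The definition of $q$, (4.6) and Theorem 4.8 now yield

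$$
c\,(1+\|z^k\|)^{-q}\le\operatorname{Res}(\tilde w^k)\le C\|F(z^k)\|\le Ck^{\sigma-1}. \tag{4.17}
$$

The left side is at least $ck^{-q\sigma}$, and $\sigma-1=-q\sigma$. This proves (a).

(b) It suffices to treat $k^{-\sigma}z^k$. Indeed, $x_1^{k+1}$ is an affine function of $z^k$ and of the bounded vector $F(z^k)$. If $q=0$, then $\inf\|F\|>0$ by (4.6), and Pazy's theorem applies.

Let $q>0$. By (4.17), $\liminf k^{-\sigma}\|z^k\|>0$, so only convergence remains to be proved. Put

$$
T_t(y)=t^{-\sigma}T(t^\sigma y),\qquad F_t=t(I-T_t),\qquad J_{t,h}=(I+hF_t)^{-1}.
$$

For $\rho>0$ and large $t$, apply (4.16) with $R=\rho t^\sigma$. The point $y_t=t^{-\sigma}z_R$ satisfies $\|y_t\|\le C\rho$ and $\|F_t(y_t)\|\le C\rho^{-q}$. The resolvent $J_{t,h}$ is nonexpansive and maps $y_t+hF_t(y_t)$ to $y_t$. Hence

$$
\limsup_{t\to\infty}\|J_{t,h}(0)\|\le C(\rho+h\rho^{-q}), \tag{4.18}
$$

with $C$ independent of $\rho$ and $h$.

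For each $y$, the curve $t\mapsto J_{t,1}(y)$ is thus bounded at infinity. It is semialgebraic, so it converges. The limit map is firmly nonexpansive and therefore equals $(I+\mathcal B)^{-1}$ for a maximal monotone $\mathcal B$.

If $u\in\mathcal B(y)$, the points $y_t'=J_{t,1}(y+u)$ satisfy $y_t'\to y$ and $F_t(y_t')\to u$. It follows that $J_{t,h}(y+hu)\to y$. Thus $J_{t,h}\to(I+h\mathcal B)^{-1}$ pointwise for every $h>0$. Letting $h\to0$ and then $\rho\to0$ in (4.18) shows that $0\in\overline{\operatorname{dom}\mathcal B}$.

By the Chernoff formula, $(T_k)^k(0)=k^{-\sigma}T^k(0)$ converges. Since $\|z^k-T^k(0)\|\le\|z^0\|$, so does $k^{-\sigma}z^k$.

(c) By (4.15), $\|z^k\|=o(\sqrt k)$. Part (b) then forces $\sigma<1/2$, that is, $q>1$. For $k\le k'\le2k$, apply (4.14) with $x=\tilde x^{k'}$, and again with $k$ and $k'$ exchanged. This gives

$$
|\theta(\tilde x^k)-\theta(\tilde x^{k'})|\le Ck^{2\sigma-1}.
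$$

Sum over $k,2k,4k,\dots$ and use $\theta(\tilde x^k)\to\theta^*$. The claim follows because $2\sigma-1=-(q-1)/(q+1)$.

(d) By Theorem 4.9, $\{x^k\}$ is bounded, so $\hat x=0$ and $\hat\lambda\ne0$. Dividing (4.14) by $k^\sigma$ and passing to the limit gives $\langle\hat\lambda,Ax-b\rangle\le0$ on $\operatorname{dom}\theta$. Finally,

$$
\lambda^k-\lambda^0=-\alpha\beta\sum_{j<k}r^j,\qquad k^{-\sigma}\langle\hat\lambda,\lambda^k-\lambda^0\rangle\to\|\hat\lambda\|^2>0 .
$$

Hence $\langle\hat\lambda,A\tilde x^j-b\rangle<0$ for some $j$. ∎

*Remark 3.* In case (d), $\hat\lambda$ exposes a proper face of $\operatorname{dom}\theta$ that contains all of its feasible points. The diverging multipliers thus supply a certificate of the kind used in facial reduction [4].

## 5. Examples

The following family shows that the bound in Theorem 4.11(c) is attained and that Theorem 4.9(b) cannot be strengthened to convergence to a point. The construction uses the relation between splitting on a subspace and the proximal point method that underlies Spingarn's partial inverse [17].

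**Proposition 5.1.** *Let $m\ge2$, $\beta>0$ and $\alpha\in(0,1)$, and let $q>1$ be rational. There is a semialgebraic problem (1.1) with exponent $q$, whose solution set is a compact segment, and a starting point for which $\{x^k\}$ does not converge and*

$$
\theta^*-\theta(\tilde x^k)\asymp k^{-(q-1)/(q+1)}.
$$

*Proof.* We take $\beta=1$. The general case follows on multiplying the objective and $\lambda^0$ by $\beta$.

*The problem.* Choose $c_2\ge2$ with $c_2(q-1)\ge5(q+2)^2$. For $y=(\mu,\nu)$ in $\mathcal Y=[-1,1]\times[1,\infty)$, put

$$
G(a,y)=a\mu\nu^{-q-1}-\tfrac12\mu^2\nu^{-q-3}-c_2\nu^{1-q}.
$$

For $|a|\le1$ and $y\in\mathcal Y$,

$$
G_{\mu\mu}=-\nu^{-q-3},\qquad|G_{\mu\nu}|\le2(q+2)\nu^{-q-2},\qquad G_{\nu\nu}\le-4(q+2)^2\nu^{-q-1}.
$$

Hence $G(a,\cdot)$ is concave on $\mathcal Y$. It is negative with supremum $0$, and $G_\nu$ lies between two positive multiples of $\nu^{-q}$.

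All blocks lie in $\Re^3$. Writing $x_1=(a,p)\in\Re\times\Re^2$, define

$$
\theta_1(a,p)=\sup_{y\in\mathcal Y}\{G(a,y)+\langle p,y\rangle\},\qquad\mathcal X_1=[-1,1]\times\Re^2.
$$

This function is semialgebraic. As a supremum of affine functions that is finite at the origin, it is closed, proper and convex. Let $A_1=I$, $A_2=-I$, $b=0$, $\theta_2=0$ and $\mathcal X_2=\Re\times\{(0,0)\}$. For $i\ge3$ let $A_i=I$, $\theta_i=0$ and $\mathcal X_i=\{0\}$. The feasible points have $x_1=x_2=(a,0,0)$ with $|a|\le1$. All of them are optimal, and $\theta^*=0$.

*The iteration.* We show inductively that

$$
x_2^k=(a_k,0,0),\qquad\lambda^k=(0,y_k),\qquad x_i^k=0\quad(i\ge3),
$$

where $y_k=(\mu_k,\nu_k)$, $a_k^2+\mu_k^2\le1$ and $\nu_k\ge2$. Start from $(a_0,\mu_0,\nu_0)=(1,0,2)$.

Consider the system

$$
\tilde a=a_k-G_a(\tilde a,\tilde y),\qquad\tilde y=y_k+\nabla_yG(\tilde a,\tilde y). \tag{5.1}
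$$

Its first two equations read

$$
\begin{pmatrix}\tilde a\\\tilde\mu\end{pmatrix}=(I+W)^{-1}\begin{pmatrix}a_k\\\mu_k\end{pmatrix},\qquad
W=\begin{pmatrix}0&\tilde\nu^{-q-1}\\-\tilde\nu^{-q-1}&\tilde\nu^{-q-3}\end{pmatrix}.
$$

The symmetric part of $W$ is positive semidefinite, so $\|(I+W)^{-1}\|\le1$ and $(\tilde a,\tilde\mu)$ lies in the unit disc. After substitution, the third equation has a solution $\tilde\nu_k>\nu_k$ by the intermediate value theorem.

Put $p=y_k-\tilde y$. By (5.1) and concavity, $\tilde y$ attains the supremum defining $\theta_1(\tilde a,p)$. Hence $(a_k-\tilde a,\tilde y)\in\partial\theta_1(\tilde a,p)$, which is the optimality condition for $\tilde x_1^k=(\tilde a,p)$. It follows that $\tilde x_2^k=(\tilde a,0,0)$, that $\tilde x_i^k=0$ for $i\ge3$, and that $\tilde\lambda^k=(0,\tilde y)$. The correction becomes

$$
(a_{k+1},y_{k+1})=(1-\alpha)(a_k,y_k)+\alpha(\tilde a,\tilde y),
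$$

which completes the induction.

*The asymptotics.* We have $\nu_{k+1}-\nu_k=\alpha(\tilde\nu_k-\nu_k)\asymp\tilde\nu_k^{-q}$. Thus $\tilde\nu_k\asymp\nu_k$ and $\nu_{k+1}^{q+1}-\nu_k^{q+1}\asymp1$, so $\nu_k\asymp k^{1/(q+1)}$. The iterates are unbounded, so (4.2) excludes a saddle point. By Theorem 4.11(b), the exponent of the problem is $q$. Moreover,

$$
\theta(\tilde x^k)=G(\tilde a,\tilde y)-\langle\nabla_yG(\tilde a,\tilde y),\tilde y\rangle=-c_2q\,\tilde\nu_k^{1-q}+O(\tilde\nu_k^{-q-1}),
$$

which gives the stated objective error.

Finally, put $\chi_k=a_k+\mathrm i\mu_k$ and $\omega_k=\tilde\nu_k^{-q-1}\asymp1/k$. The identity $(I+W)^{-1}=I-W+W^2(I+W)^{-1}$ yields

$$
\chi_{k+1}=\chi_k(1+\mathrm i\alpha\omega_k+\epsilon_k),\qquad|\epsilon_k|\le\tilde\nu_k^{-q-3}+4\omega_k^2<1 .
$$

No factor vanishes, and both $\sum|\epsilon_k|$ and $\sum\omega_k^2$ are finite. Taking logarithms gives

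$$
\chi_k=(\chi_\infty+o(1))\exp\Big(\mathrm i\alpha\sum_{j<k}\omega_j\Big),\qquad\chi_\infty\ne0 .
$$

Since $\omega_k\to0$ and $\sum\omega_k=\infty$, the cluster points of $a_k$ fill the interval $[-|\chi_\infty|,|\chi_\infty|]$. ∎

## 6. Conclusions

For definable data, ADM-G with a constant step $\alpha\in(0,1)$ does not need a Lagrange multiplier. Zero gap is enough for the objective values and the constraint violation to converge, and a nonempty bounded solution set is enough for the primal iterates to approach it. For semialgebraic problems without a saddle point, one rational exponent determines both the decay of the residual and the growth of the iterates.

Our constants are not explicit. The results do not cover nondefinable data, the step $\alpha=1$, or the dynamic step size of [10]. They also leave open the behavior of the objective values when there is a duality gap.
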